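\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\nr}[1]{\lVert #1\rVert}

\begin{document}

\title{The Limits of Local State-based Triggering in the Decentralized Linearized Augmented Lagrangian Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The event-triggered linearized augmented Lagrangian method (LALM) solves decentralized convex composite problems when its triggering thresholds follow a prescribed summable sequence. This work asks how far that sequence can be replaced by feedback from the broadcast variables. We consider thresholds that are regular functions of an agent's disagreement $r$ with its neighbors and of the age $a$ of its last broadcast, and that are chosen from the agent's own parameters. For large $a$ and small $r$, the largest such threshold that guarantees convergence on every network is $r\max\{1/a,\beta dr/G\}$, up to a universal constant. Here $\beta$ is the dual stepsize, $d$ the agent's degree, and $G$ the Lipschitz constant of its nonsmooth term. Necessity is shown by piecewise linear problems in three variables on which the algorithm, from a suitable initial point, oscillates forever and its averages miss the minimizer. In particular, the relative threshold $\sigma r$, $0<\sigma\le1$, fails on $n$-agent expanders with equal stepsizes unless $\sigma=O(n^{-1/2})$. Sufficiency is shown by an explicit scheduler, under which the iterates converge and the averaged broadcasts have error $O(1/k)$.
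\end{abstract}

\section{Introduction}
In event-triggered decentralized optimization, an agent transmits its decision variable only when the variable has moved more than a threshold away from the value last sent. Larger thresholds permit longer silences, so it matters how large they can be without losing convergence.

One line of work fixes the thresholds in advance. Liu, Li and Shi \cite{liu} introduced an event-triggered LALM with individual stepsizes for composite objectives, and proved an ergodic rate $O(1/k)$ for summable thresholds. Prescribed thresholds are also used in the censored alternating direction methods of \cite{coca,cola,er}. Recent analyses still assume a summable threshold \cite{jia}, or bound a state-dependent one by a summable sequence \cite{lishi}. Such a sequence has to be matched to the scale and the convergence speed of a problem that has not yet been solved. As future work, \cite{liu} proposed to tie the scheduler to the most recently broadcast decision variables.

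A second line of work uses feedback of this kind. For average consensus, a threshold proportional to the local disagreement works with a coefficient that does not depend on the network \cite{nowzari}. State-based rules for smooth and strongly convex objectives were given in \cite{kia,lisu}, and the rule in \cite{lisu} needs only local information. Dynamic rules, which add an internal variable \cite{girard}, have also been used in optimization \cite{du}. State-based triggers for a saddle-point dynamics for linear programs appear in \cite{richert}. These works give sufficient conditions, and they do not cover general proximal terms. \emph{Two questions therefore remain for the algorithm of \cite{liu}: 1) Do relative and dynamic rules still guarantee convergence when the objectives are nonsmooth? 2) What is the largest state-based threshold that an agent can use without knowing the network?}

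We answer both for schedulers chosen from local parameters. 1) Relative and dynamic rules fail on every sufficiently large network with a spectral gap, although a small relative threshold is safe for all smooth convex problems (Corollary \ref{cor:large}). 2) Among regular schedulers, for large ages and small disagreements, the critical threshold is of order $r\max\{1/a,\beta dr/G\}$ (Corollary \ref{cor:law} and Theorem \ref{thm:safe}). 3) Below this order the rate $O(1/k)$ holds for the averaged broadcasts, under the stepsize condition of \cite{liu} and with no prescribed sequence. We know of no earlier matching bounds for state-based triggering in composite optimization.

The counterexample follows Tsypkin's approach to relay systems \cite{tsypkin}: postulate a periodic output, compute the linear response, and verify the switching conditions. The convergence proof adapts the $\epsilon$-subgradient argument of the hybrid proximal extragradient method \cite{solodov,monteiro}.

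We write $\one$ for the all-ones vector, $\nr{x}_P^2=x^{*}Px$, and $(t)_+=\max\{t,0\}$. The pseudoinverse of $P$ is $P^\dagger$. Kronecker products with identity matrices are suppressed.

\section{Problem Statement and Preliminaries}
\subsection{Problem statement}
A group of $n\ge2$ agents on a connected undirected graph with Laplacian $\LL$ solves
\begin{equation}\label{problem}
\min_{\theta\in\mathbb{R}^m}\sum_{i=1}^nF_i(\theta),\qquad F_i=f_i+g_i .
\end{equation}
Agent $i$ has neighbor set $\mathcal N_i$ and degree $d_i$. Put $F(x)=\sum_iF_i(x_i)$, and define $f$ and $g$ likewise.

\begin{assumption}\label{as:problem}
Each $f_i$ is convex with an $l_{f_i}$-Lipschitz gradient. Each $g_i$ is proper, closed, convex and $G_i$-Lipschitz, where $G_i\in[0,\infty]$ and $G_i=\infty$ imposes no restriction. There is a pair $(x^*,y^*)$ with $\LL x^*=0$ and $0\in\partial F(x^*)+\sqrt{\LL}y^*$. The initial point has a subgradient $s_0\in\partial F(x_0)$.
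\end{assumption}

\subsection{The event-triggered LALM}
Let $\tx_{i,k}$ be the latest value broadcast by agent $i$, and let $w_k=\LL\tx_k$. The algorithm of \cite{liu} starts from $\tx_0=x_0$ and $z_0=0$. For $k\ge1$ it computes
\begin{subequations}\label{alg}
\begin{align}
x_{i,k}&=\mathrm{prox}_{g_i/\eta_i}\Big(x_{i,k-1}-\tfrac1{\eta_i}\big(\nabla f_i(x_{i,k-1})+z_{i,k-1}+\beta w_{i,k-1}\big)\Big),\\
\tx_{i,k}&=\begin{cases}x_{i,k},&\nr{x_{i,k}-\tx_{i,k-1}}>E_{i,k},\\ \tx_{i,k-1},&\text{otherwise},\end{cases}\\
z_{i,k}&=z_{i,k-1}+\beta w_{i,k}.
\end{align}
\end{subequations}
We call $\nr{x_{i,k}-\tx_{i,k-1}}$ the \emph{deviation}. The error $e_k=\tx_k-x_k$ satisfies $\nr{e_{i,k}}\le E_{i,k}$. With $H=\mathrm{diag}(\eta_i)$ and $L_f=\mathrm{diag}(l_{f_i})$, the stepsize condition of \cite{liu} is the following.

\begin{assumption}\label{as:step}
$\beta>0$ and $H-\beta\LL-L_f\succ0$.
\end{assumption}

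Put $b_i=\beta d_i$ and $\kappa_i=\eta_i/b_i$, so that $\kappa_i>1$. We use the averages $\hat x_t=\frac1t\sum_{k=1}^tx_k$ and $\bar x_t=\frac1t\sum_{k=1}^t\tx_k$. A run \emph{fails} if \eqref{problem} has a unique minimizer and none of $x_{1,t}$, $\hat x_{1,t}$, $\bar x_{1,t}$ converges to it.

\section{Scheduler Development}
\subsection{Local state-based schedulers}
The \emph{disagreement} of agent $i$ is
\[
r_{i,k}=\Big(\frac1{d_i}\sum_{j\in\mathcal N_i}\nr{\tx_{i,k}-\tx_{j,k}}^2\Big)^{1/2}.
\]
Its \emph{age} $a_{i,k}\ge1$ is $k$ minus its last broadcast time before $k$. The agent knows both quantities. Note that
\begin{equation}\label{rfacts}
\beta\nr{w_{i,k}}\le b_ir_{i,k},\qquad\sum_ib_ir_{i,k}^2=2\beta\nr{\tx_k}_\LL^2 .
\end{equation}
The agent \emph{uses the scheduler} $\phi$ if $E_{i,k}=\phi(r_{i,k-1},a_{i,k})$.

\begin{definition}
A scheduler is \emph{regular} of order $p\ge1$ if $0\le\phi(r,a)\le r$, if it is non-increasing in $a$, and if $\phi(r,a)\le\phi(tr,a)\le t^p\phi(r,a)$ for all $t\ge1$.
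\end{definition}

\begin{definition}
Fix local data $(\beta,d,\eta,G)$ with $\eta>\beta d$. A scheduler $\phi$ is \emph{safe} for these data if $x_{1,k}$ converges to a minimizer in every run of the following kind: Assumptions \ref{as:problem} and \ref{as:step} hold, agent $1$ has these data and uses $\phi$, and all other agents have threshold zero.
\end{definition}

Safety is a weak requirement, since only one agent ever withholds a value. The scheduler that will prove critical is
\begin{equation}\label{envelope}
\phi_i^*(r,a)=r\max\left\{\frac1{40(a+\kappa_i)},\ \min\Big\{\frac1{20\sqrt{\kappa_i}},\frac{b_ir}{100G_i}\Big\}\right\}.
\end{equation}
The last fraction is read as $\infty$ if $G_i=0$ and as $0$ if $G_i=\infty$. This scheduler is regular of order $2$.

\subsection{Connection with existing triggering rules}
The relative rule of \cite{nowzari} corresponds to $\phi=\sigma r$, which is regular for $\sigma\le1$. As a discrete-time form of the dynamic rule of \cite{girard}, we take
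\begin{equation}\label{dynamic}
E_{i,k}^2=\sigma^2r_{i,k-1}^2+\alpha_1\chi_{k-1},\qquad
\chi_k=\alpha_2\chi_{k-1}+\sigma^2r_{i,k-1}^2-\nr{e_{i,k}}^2,
\end{equation}
with $0<\sigma\le\frac12$, $0<\alpha_1\le\alpha_2<1$ and $\chi_0\ge0$. Here $\chi_k\ge(\alpha_2-\alpha_1)\chi_{k-1}\ge0$.

\section{Main Results}
\subsection{Non-convergence above the critical threshold}
A subscript $\circ$ indicates that the entries, rows and columns of agent $1$ are deleted. The matrix $A=\beta H_\circ^{-1}\LL_\circ$ describes the rest of the network as seen from agent $1$. If $H\succ\beta\LL$, its eigenvalues lie in $(0,1)$. Let $\gamma$ be the smallest one. Decompose $\one$ along the eigenspaces of $A$, let $\varphi$ be the component that belongs to $\gamma$, and put
\[
\nu=\frac1{d_1}\sum_{j\in\mathcal N_1}\varphi_j,\qquad T=\Big\lfloor\frac{3\pi}{2\sqrt\gamma}\Big\rfloor-1 .
\]

\begin{assumption}\label{as:net}
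$H\succ\beta\LL$, and for a given $\lambda\in(0,1)$ we have $\nu\ge\lambda$, $\kappa_1\le1/\lambda$, and every eigenvalue of $A$ different from $\gamma$ is at least $\lambda$.
\end{assumption}

\begin{theorem}\label{thm:fail}
For every $\lambda$ and $p$ there are $\gamma_0,\sigma_0\in(0,1)$ with the following property. Let Assumption \ref{as:net} hold with $\gamma\le\gamma_0$. Let agent $1$ use a regular scheduler of order $p$ such that
\begin{equation}\label{toolarge}
\phi(r,T)\ge\frac{54\,r}{\nu T}\qquad\text{for some }r>0 .
\end{equation}
Then there are a problem in $\mathbb R^3$ and an initial point for which \eqref{alg} fails, whatever causal thresholds the other agents use subject to
\begin{equation}\label{others}
E_{j,k}\le\sigma_0\,r_{j,k-1}/\sqrt{\kappa_j},\qquad j\ne1 .
\end{equation}
In this problem every $f_i$ is linear, every $g_i$ is finite, convex and piecewise linear, and $G_1\le b_1Tr$.
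\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

These problems satisfy Assumptions \ref{as:problem} and \ref{as:step} with $L_f=0$. We apply the theorem first to networks with a spectral gap, and then to stars.

\begin{corollary}\label{cor:large}
Let $H\succ\beta\LL$, and let the second smallest eigenvalue of $\beta H^{-1}\LL$ be at least $2\lambda$. Put $M=\sum_{j\ne1}\eta_j/\eta_1$. There are $C,\sigma_0>0$, depending only on $\lambda$, such that in each case below \eqref{alg} fails for some piecewise linear problem in $\mathbb R^3$ and some initial point.
\begin{enumerate}
\item[(a)] Agent $1$ uses a nonzero regular scheduler that does not depend on the age, the other thresholds are zero, and $M$ exceeds a constant depending on $\phi$ and $\lambda$. For $\phi=\sigma r$ it suffices that $C/\sqrt M\le\sigma\le1$.
\item[(b)] Every agent uses $E_{i,k}=\sigma r_{i,k-1}/\sqrt{\kappa_i}$, and $C/\sqrt M\le\sigma\le\sigma_0$.
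\item[(c)] Agent $1$ uses \eqref{dynamic}, the other thresholds are zero, and $M$ exceeds a constant depending on $\lambda$ and the parameters of \eqref{dynamic}.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor:law}
Let $\phi$ be regular of order $p$ and safe for $(\beta,d,\eta,G)$, where $0<G\le\infty$. There is an integer $T_0$, depending only on $p$ and $\eta/(\beta d)$, such that
\begin{equation}\label{law}
\phi(r,a)\le55\,r\max\Big\{\frac1a,\frac{\beta dr}G\Big\}
\qquad\text{for all }a\ge T_0\text{ and }0<r\le\frac G{\beta dT_0}.
\end{equation}
\end{corollary}
\begin{proof}
Both corollaries are proved in Appendix B.
\end{proof}

We add three comments.

\emph{1) The mechanism:} While agent $1$ is silent, the rest of the network circles around its stale value as a lightly damped oscillator. Agent $1$ broadcasts every three quarters of a turn. Its stale value then opposes its subgradient on average, and this feeds the oscillation. The oscillation keeps the disagreement large, so the threshold never falls. A third coordinate with an $l_1$ penalty times the broadcasts.

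\emph{2) Networks covered:} For equal stepsizes $M=n-1$. Corollary \ref{cor:large} thus applies to regular expanders with the parameters suggested in \cite{liu}, which for $L_f=0$ are $H=I$ and $\beta=1/(\nr{\LL}+1)$. It also applies to any fixed connected graph on which one agent $j\ne1$ has a very large $\eta_j$. By eigenvalue interlacing, the gap then has a positive lower bound independent of $\eta_j$.

\emph{3) Scope:} The results do not exclude a relative threshold tuned to a known network, or a rule that uses more about $g_i$ than its Lipschitz constant.

\subsection{Convergence rate below the critical threshold}
\begin{theorem}\label{thm:safe}
Let Assumptions \ref{as:problem} and \ref{as:step} hold, and let $E_{i,k}\le\phi_i^*(r_{i,k-1},a_{i,k})$ for all $i$ and $k$. Then all $x_{i,k}$ converge to a common minimizer of \eqref{problem}. Moreover, for every $\rho>\nr{y^*}$ and $t\ge1$,
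\begin{equation}\label{rate}
\nr{\sqrt\LL\bar x_t}\le\frac{C_\rho}{2t(\rho-\nr{y^*})},\qquad
-\frac{\nr{y^*}C_\rho}{2t(\rho-\nr{y^*})}\le F(\bar x_t)-F(x^*)\le\frac{C_\rho}{2t},
\end{equation}
where $C_\rho=\nr{x_0-x^*}_H^2+\rho^2/\beta+\frac1{64}\nr{s_0}_{H^{-1}}^2$.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\emph{1) Tightness:} We may take $T_0\ge\eta/(\beta d)$. In the range of \eqref{law} we then have $\phi_1^*\ge\frac r{100}\max\{1/a,\beta dr/G\}$. Hence no safe regular scheduler exceeds $\phi_1^*$ there by more than a universal factor. The numerical constants have not been optimized.

\emph{2) Role of the nonsmooth term:} If all $g_i=0$, Theorem \ref{thm:safe} covers the rule of Corollary \ref{cor:large}(b) for every $\sigma\le\frac1{20}$ and on every network. With a Lipschitz nonsmooth term, a safe regular scheduler that ignores the age must be $O(r^2)$ as $r\to0$. If $G=\infty$, it must vanish identically.

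\emph{3) Comparison with \cite{liu}:} The bound in \cite{liu} contains the square of the accumulated thresholds, whereas $C_\rho$ does not involve the thresholds. On the other hand, \eqref{rate} concerns the average of the broadcast values instead of $\hat x_t$, and it needs a subgradient at $x_0$.

\section{An Analytical Case Study}
The scheduler \eqref{envelope} can save an unbounded factor in broadcasts at fixed stepsizes. Take two agents with $\beta=1$, $\eta_i=3$, $f_i=0$, $g_{1,2}(\theta)=\frac h2(\theta\mp1)^2$ and $x_0=(1,-1)$. By symmetry $x_{2,k}=-x_{1,k}$. The decrements $v_k=x_{1,k-1}-x_{1,k}$ satisfy
\[
(h+3)v_1=2,\qquad(h+3)v_{k+1}=3v_k+4\tx_{1,k}-2\tx_{1,k-1}.
\]
Under \eqref{envelope} the threshold at age $a$ is $|\tx_{1,k-1}|/(20(a+3))$. For large $h$, induction gives
\[
\tx_{1,k-1}/h\le v_k\le3\tx_{1,k-1}/h,\qquad0.9\,\tx_{1,k-1}\le\tx_{1,k}\le\tx_{1,k-1}.
\]
The same bounds hold with zero thresholds. Both algorithms therefore need $\Theta(h)$ iterations to halve the error. The deviation at age $a$ is $\Theta(a\tx_{1,k-1}/h)$, so under \eqref{envelope} only $\Theta(\sqrt h)$ of these iterations contain a broadcast. We do not claim such a saving for all problems.

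\section{Conclusion}
For the event-triggered LALM, we have determined the order of the largest safe regular threshold at large ages and small disagreements. The usual relative rule lies above it, and the scheduler \eqref{envelope} attains it with an $O(1/k)$ rate. It remains open whether every fixed network with fixed stepsizes admits a positive relative threshold that works for all composite problems.

\appendices
\section{}
Four lemmas precede the proof of Theorem \ref{thm:fail}. We write $d,b,\kappa,\eta$ for the data of agent $1$. Constants in $O(\cdot)$ depend only on $\lambda$. The numbers $\gamma$ and $\sigma_0$ are taken small in terms of $\lambda$, so that $T$ is large and $T\ge4\kappa$.

Adding $\langle c_i,\theta\rangle$ to each $f_i$, with $\sum_ic_i=0$, leaves \eqref{problem} unchanged and has the same effect as starting from $z_{i,0}=c_i$. We may therefore prescribe any $z_0$ whose entries sum to zero.

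Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$ and write $\theta=(\theta',\theta'')$. Let $\mu\in(1,\kappa]$ solve $\sum_{l\ge0}(\mu-l)_+=\kappa$, where $l$ runs over integers. For amplitudes $0<\delta_1\le\delta_2\le r$, to be fixed in Lemma \ref{lem:forced}, set
\begin{equation}\label{instance}
\begin{aligned}
f_1&=b\delta_1\operatorname{Re}\theta', &
g_1&=\tfrac{bTr}2\big(|\operatorname{Re}\theta'|+|\operatorname{Im}\theta'|-\delta_1\big)_++b\delta_2\big(\tfrac T2+1-\mu\big)|\theta''|,\\
f_j&=0, & g_j&=\beta T\delta_2|\theta''|\qquad(j\ne1).
\end{aligned}
\end{equation}
The unique minimizer is $(-\delta_1,0)$, and $G_1\le bTr$. The updates of the two components are coupled only through the triggering decisions.

In the \emph{forced run}, agent $1$ broadcasts exactly at the multiples of $T$, while the others follow their thresholds. Put
\[
\psi_j=1+\frac1\kappa\sum_{l\ge j}(\mu-l)_+,\qquad j=0,1,\dots
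\]
This sequence is non-increasing, with $\psi_0=2$, $\psi_1\le2-1/\kappa$, and $\psi_j=1$ for $j\ge\mu$.

\begin{lemma}\label{lem:timer}
Let $x''_{1,0}=\delta_2$, $x''_{\circ,0}=0$ and $z''_0=-\frac{T-2}2\beta\LL x''_0$. In the forced run, $x''_{\circ,k}=0$ and $\tx''_{1,k}=(-1)^{\lfloor k/T\rfloor}\delta_2$. At age $a$, the deviation of agent $1$ in this coordinate is at most $\delta_2$ if $a\le T-\mu$, and equals $\delta_2\psi_{T-a}$ if $a\ge2\kappa$.
\end{lemma}
\begin{proof}
Scale so that $\delta_2=1$, and let $1\le k\le T$. As long as the other agents stay at zero,
\[
-(z''_{1,k-1}+\beta w''_{1,k-1})=b(T/2-1-k).
\]
The corresponding quantity for any other agent has modulus at most $\beta(T/2+1)\le\beta T$. Soft thresholding therefore keeps those agents at zero.

Write $x_k=x''_{1,k}$. For $k\le T-\mu$, soft thresholding gives
\[
x_k=\big(x_{k-1}+(\mu-2-k)/\kappa\big)_+ .
\]
The positive increments sum to at most $1$, so $0\le x_k\le2$. The increments are at most $-1$ once $k\ge2\kappa-2$, so $x_k=0$ for $2\kappa\le k\le T-\mu$. For $k>T-\mu$ we get $x_k=x_{k-1}-(\mu-(T-k))/\kappa$. Thus $x_k=1-\psi_{T-k}$ for $k\ge2\kappa$, and $x_T=-1$. Finally, $z''_T=z''_0+(T-2)\beta\LL x''_0=-z''_0$. The state at time $T$ is the negative of the initial state, and the argument repeats.
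\end{proof}

We turn to the planar component. On $\mathbb C^{n-1}$ use the inner product $\langle u,v\rangle_*=u^*\LL_\circ v/d$, for which $A$ is self-adjoint. The number $\langle\one,v\rangle_*$ is the mean of $v$ over $\mathcal N_1$, and $\nr v_*$ is at least the root mean square of $v$ over $\mathcal N_1$. In particular, $\nr\one_*=1$ and $\nr\varphi_*^2=\nu\le1$.

Let $\omega=3\pi/(2T)$ and $u_k=\delta_1(-\ii)^{\lfloor k/T\rfloor}$. If $\tx'_{1,k}=u_k$, the other agents obey
\begin{equation}\label{linear}
H_\circ(x'_{\circ,k+1}-x'_{\circ,k})=-z'_{\circ,k}-\beta\LL_\circ\xi_k,\qquad
z'_{\circ,k+1}=z'_{\circ,k}+\beta\LL_\circ\xi_{k+1},
\end{equation}
where $\xi_k=\tx'_{\circ,k}-u_k\one$. The entries of $z_k$ and of $w_k$ sum to zero. Hence the force on agent $1$ is
\begin{equation}\label{force}
P_k:=-(z'_{1,k}+\beta w'_{1,k})=\one^{\mathrm T}(z'_{\circ,k}+\beta\LL_\circ\xi_k)=-\one^{\mathrm T}H_\circ(x'_{\circ,k+1}-x'_{\circ,k}).
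\end{equation}

\begin{lemma}\label{lem:resonance}
With $\tx'_{\circ,k}=x'_{\circ,k}$, system \eqref{linear} has a periodic solution, marked by a superscript $0$, such that
\[
\nr{\xi^0_k-\delta_1Ye^{\ii\omega k}\varphi}_*=O(\delta_1\log T),\qquad
P^0_k=\frac{b\nu\delta_1Y}{\ii\omega}e^{\ii\omega k}+O(b\delta_1T\log T).
\]
The number $Y$ does not depend on $\delta_1$ and satisfies $|Y|\ge T/22$ and $|\arg(Y/\ii)|\le\pi/8$.
\end{lemma}
\begin{proof}
The sequence $u_ke^{-\ii\omega k}$ has period $T$. Hence $u_k=\delta_1\sum_lc_le^{\ii\omega_lk}$, where $\omega_l=(3+4l)\pi/(2T)$ runs over $T$ values in $(-\pi,\pi]$ and
\[
c_l=\frac{1-\ii}{T(1-e^{-\ii\omega_l})},\qquad|c_l|\le\frac{\sqrt2}{|3+4l|}.
\]
Put $\Omega_l=4\sin^2(\omega_l/2)$ and $S_l(s)=\Omega_l/\big(s(2-e^{-\ii\omega_l})-\Omega_l\big)$. Substitution shows that
\begin{equation}\label{fourier}
\xi^0_k=\delta_1\sum_lc_le^{\ii\omega_lk}S_l(A)\one,\qquad
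z'^{\,0}_{\circ,k}=\delta_1\beta\LL_\circ\sum_l\frac{c_le^{\ii\omega_lk}}{1-e^{-\ii\omega_l}}S_l(A)\one
\end{equation}
solves \eqref{linear}.

The denominator of $S_l(s)$ has the modulus of $X^2-2(1-s)X+(1-s)$ at $X=e^{\ii\omega_l}$. For $s\in(0,1)$ both roots of this polynomial have modulus $\sqrt{1-s}$. So the denominator is nonzero, and $|S_l(s)|\le16/\lambda^2$ for $s\ge\lambda$. Next,
\[
\operatorname{Re}\big(1/S_l(\gamma)\big)=\gamma/\Omega_l+\gamma/2-1 .
\]
As $\gamma\to0$, this tends to $8$ for $l=-1$, and it is at most $9/25-1+o(1)$ for all $l\notin\{-1,0\}$. Thus $|S_l(\gamma)|\le2$ for $l\ne0$. We also have $\sum_l|c_l|=O(\log T)$ and $|1-e^{-\ii\omega_l}|\ge1/T$. Both estimates now follow from \eqref{force} and \eqref{fourier}, with $Y=c_0S_0(\gamma)$.

By the definition of $T$, we have $3\pi/(2\sqrt\gamma)-T\in[1,2)$. Therefore $\gamma=\omega^2-\zeta\omega^3+O(\omega^4)$ with $\zeta\in[\frac4{3\pi},\frac8{3\pi})\subset[0.42,0.85]$. This gives $S_0(\gamma)=(1+O(\omega))/(\omega(\ii-\zeta))$, and so
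\[
\frac Y\ii=\frac{4T}{9\pi^2}\cdot\frac{1+\ii}{1+\ii\zeta}\,\big(1+O(\omega)\big).
\]
The leading term has modulus at least $0.048\,T$ and argument between $4^\circ$ and $22.3^\circ$.
\end{proof}

\begin{lemma}\label{lem:robust}
Run \eqref{linear} from the initial state of Lemma \ref{lem:resonance} with arbitrary errors $e'_k=\tx'_{\circ,k}-x'_{\circ,k}$, where $e'_0=0$. Put $\mathcal E_k=\max_{l\le k}\nr{e'_l}_{H_\circ}$. Then
\[
\nr{\xi_k-\xi^0_k}_*=O(\mathcal E_k/\sqrt b),\qquad|P_k-P_k^0|=O(\sqrt b\,T\mathcal E_k).
\]
\end{lemma}
\begin{proof}
The difference $v_k$ of the two primal trajectories satisfies $v_0=v_1=0$ and
\[
v_{k+1}-2(I-A)v_k+(I-A)v_{k-1}=-A(2e'_k-e'_{k-1}).
\]
Hence $v_k=-\sum_{l=1}^{k-1}AK_{k-l}(A)(2e'_l-e'_{l-1})$, where
\[
K_l(\sin^2t)=\cos^{l-1}t\;\frac{\sin lt}{\sin t},\qquad
(K_{l+1}-K_l)(\sin^2t)=\cos^{l-1}t\,\cos((l+1)t).
\]
For $l\ge1$ and $s$ in the spectrum of $A$, both $s^{3/2}|K_l(s)|$ and $s|K_{l+1}(s)-K_l(s)|$ are at most
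\[
\gamma(1-\gamma)^{(l-1)/2}+(1-\lambda)^{(l-1)/2}.
\]
The sum of this bound over $l$ is at most $2+2/\lambda$. Since $A$ is also self-adjoint for $\nr\cdot_{H_\circ}$, we obtain
\[
\sqrt b\,\nr{v_k}_*=\nr{A^{1/2}v_k}_{H_\circ}=O(\mathcal E_k),\qquad\nr{v_{k+1}-v_k}_{H_\circ}=O(\mathcal E_k).
\]
The first claim follows from $\xi_k-\xi_k^0=v_k+e'_k$ and $\sqrt b\,\nr{e'_k}_*\le\mathcal E_k$. The second follows from \eqref{force} and $\nr\one_{H_\circ}^2\le b/\gamma=O(bT^2)$.
\end{proof}

\begin{lemma}\label{lem:forced}
Let \eqref{others} hold, let $54r/(\nu T)\le\Delta\le3r/2$, and put $\varepsilon=\sigma_0+T^{-1}\log T$. There are amplitudes with $\delta_1=O(r/T)$ and $2\delta_1^2+4\delta_2^2=\Delta^2$, and an initial state, for which the forced run has the following properties.
\begin{enumerate}
\item[(i)] $r_{1,k}=r(1+O(\varepsilon))$ for all $k$.
\item[(ii)] The deviation of agent $1$ equals $\Delta$ at age $T$ and is at most $(1-\lambda/12)\Delta$ at all smaller ages. Its planar part is at most $2\delta_1$.
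\item[(iii)] The run fails.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bar\varphi\in[\nu,1]$ be the root mean square of $\varphi$ over $\mathcal N_1$. Choose $0<\delta_1\le\delta_2$ with
\[
(\delta_1\bar\varphi|Y|)^2+\delta_2^2=r^2,\qquad2\delta_1^2+4\delta_2^2=\Delta^2 .
\]
This is possible by continuity. Indeed, the resulting ratio $\Delta/r$ tends to $2$ as $\delta_1/\delta_2\to0$, and it is at most $22\sqrt6/(\nu T)<54/(\nu T)$ at $\delta_1=\delta_2$. Since $\delta_2\le3r/4$, we have $r/2\le\delta_1\bar\varphi|Y|\le r$, and so $\delta_1=O(r/T)$. Take the initial states of Lemmas \ref{lem:timer} and \ref{lem:resonance}, with $x'_{1,0}=\delta_1$ and $z'_{1,0}=-\one^{\mathrm T}z'_{\circ,0}$.

Let $\Diamond$ be the square with vertices $\pm\delta_1,\pm\ii\delta_1$. We prove by induction that $x'_{1,k}\in\Diamond$ and $\tx'_{1,k}=u_k$. Suppose this holds up to time $k$. By \eqref{others}, \eqref{rfacts} and Lemma \ref{lem:timer}, for $1\le l\le k$,
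\[
\nr{e'_l}_{H_\circ}^2\le2\sigma_0^2\beta\nr{\tx_{l-1}}_\LL^2=2\sigma_0^2b\big(\nr{\xi_{l-1}}_*^2+\delta_2^2\big).
\]
Put $X_l=\max_{j\le l}\nr{\xi_j-\xi_j^0}_*$, so that $X_0=0$. Since $\nr{\xi_j^0}_*=O(r)$, Lemma \ref{lem:robust} gives $X_l=O(\sigma_0(r+X_{l-1}))$. For small $\sigma_0$ it follows that $X_k=O(\sigma_0r)$ and $\mathcal E_k=O(\sigma_0\sqrt b\,r)$, uniformly in $k$. Thus
\begin{equation}\label{approx}
\nr{\xi_k-\delta_1Ye^{\ii\omega k}\varphi}_*=O(\varepsilon r),\qquad
P_k=\frac{b\nu\delta_1Y}{\ii\omega}e^{\ii\omega k}+O(\varepsilon bTr).
\end{equation}

Agent $1$ applies its planar proximal map to $v=x'_{1,k}+(P_k-b\delta_1)/\eta$. Since $\nu\delta_1|Y|\le r$ and $1/\omega<T/4$, we have $\eta\operatorname{dist}(v,\Diamond)\le bTr/2$. The penalty in \eqref{instance} is therefore exact, and $x'_{1,k+1}$ is the projection of $v$ onto $\Diamond$.

The main term of $P_k/\eta$ has modulus at least $\lambda^2Tr/10$. Suppose that $lT-\kappa\le k+1\le lT$ for an integer $l$. For small $\varepsilon$, the point $v$ then makes an angle of at most $\pi/6$ with $(-\ii)^l$, and $|v|\ge10\delta_1$. The normal cone of $\Diamond$ at a vertex has half-angle $\pi/4$, so the projection is the vertex $u_{lT}$. This closes the induction.

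Claim (i) follows from \eqref{approx}, because $r_{1,k}^2$ is $\delta_2^2$ plus the mean square of $\xi_k$ over $\mathcal N_1$.

For (ii), the planar deviation is always at most $2\delta_1$, and it equals $\sqrt2\delta_1$ at ages above $T-\mu$. By Lemma \ref{lem:timer}, the squared deviation equals $\Delta^2$ at age $T$. At smaller ages it is at most
\[
\max\big\{4\delta_1^2+\delta_2^2,\ 2\delta_1^2+(2-1/\kappa)^2\delta_2^2\big\}\le\Delta^2-\delta_2^2/\kappa\le(1-\lambda/6)\Delta^2 .
\]

For (iii), we always have $\operatorname{Re}x'_{1,k}\ge-\delta_1$, and $x'_{1,k}=\delta_1$ at the multiples of $4T$. Hence $\liminf_t\operatorname{Re}\hat x'_{1,t}\ge-\delta_1+\delta_1/(2T)$. Also $\bar x'_{1,t}\to0$. None of the three sequences tends to $-\delta_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fail}]
Put $E=\phi(r,T)\le r$ and apply Lemma \ref{lem:forced} with $\Delta=(1+\lambda/24)E$. By (i) and regularity, we can choose $\gamma_0$ and $\sigma_0$, in terms of $\lambda$ and $p$, so that $|\phi(r_{1,k},T)-E|<\lambda E/24$ for all $k$. At age $T$ the threshold is then below $\Delta$. At smaller ages it is at least $(1-\lambda/24)E\ge(1-\lambda/12)\Delta$, because $\phi$ is non-increasing in the age. By (ii) and induction on $k$, the scheduler makes exactly the decisions of the forced run. That run fails by (iii).
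\end{proof}

\section{}
\begin{proof}[Proof of Corollary \ref{cor:large}]
We first verify Assumption \ref{as:net} when $M\ge2/\lambda$. Let $\lambda_2\in[2\lambda,1)$ be the second smallest eigenvalue of $\beta H^{-1}\LL$. By interlacing, the second smallest eigenvalue of $A$, if there is one, is at least $\lambda_2$. The Rayleigh quotient of $\one$ gives $\gamma\le1/M$. If $v\in\mathbb R^n$ and $v_1=0$, the Cauchy--Schwarz inequality gives
\[
\beta\nr v_\LL^2\ge\lambda_2\Big(\nr v_H^2-\frac{(\one^{\mathrm T}Hv)^2}{(M+1)\eta_1}\Big)\ge\frac{\lambda_2}{M+1}\nr v_H^2 .
\]
Hence $\gamma\ge\lambda_2/(M+1)$. Also $\nr{\one-\varphi}_{H_\circ}^2\le b_1/\lambda_2\le\eta_1/\lambda_2$. Therefore
\[
1\ge\nu=\frac{\gamma\nr\varphi_{H_\circ}^2}{b_1}\ge\lambda_2\kappa_1\frac{M-1/\lambda_2}{M+1}\ge\lambda\kappa_1 .
\]
So Assumption \ref{as:net} holds. For large $M$ we also have $\gamma\le\gamma_0$ and $T\ge\sqrt M$.

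In (a), fix $r$ with $\phi(r)>0$. Then \eqref{toolarge} holds once $\sqrt M\ge54r/(\lambda\phi(r))$. In (b), the same argument applies with $\phi(r)\ge\sigma\sqrt\lambda\,r$, and the other agents satisfy \eqref{others}. For the linear rules, $C/\sqrt M\le1$ makes $M$ as large as needed if $C$ is large.

For (c), put $\Theta=1+\alpha_1/(1-\alpha_2)$ and
\[
Q_j=\frac1\Theta\Big(\psi_j^2+\alpha_1\sum_{l\ge1}\alpha_2^{l-1}\psi_{j+l}^2\Big),\qquad Q=\frac{Q_0+Q_1}2 .
\]
The $Q_j$ lie in $[1,4]$ and are non-increasing, and $Q_0-Q_1\ge\lambda/\Theta$. Apply Lemma \ref{lem:forced} with $\sigma_0=0$, $r=1$ and $\Delta=2\sigma/\sqrt Q$. As $M\to\infty$, we have $\delta_1\to0$, $\delta_2^2=\sigma^2/Q+o(1)$, and $r_{1,k}\to1$ uniformly in $k$.

Suppose that \eqref{dynamic} has reproduced the forced run before time $k$. Up to then, $\chi$ is nonnegative and bounded independently of $M$. At ages up to $T-\mu$, the squared deviation is at most $\sigma^2/Q+o(1)$. Since $Q\ge1+\lambda/(2\Theta)$, this is less than $E_{1,k}^2$. At age $T-j$ with $0\le j<\mu$, unroll the recursion for $\chi$ and use Lemma \ref{lem:timer}. The squared deviation minus $E_{1,k}^2$ then equals
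\[
\Theta\sigma^2(Q_j/Q-1)+o(1).
\]
For large $M$ this is positive exactly when $j=0$. So the rule again makes the decision of the forced run.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:law}]
Let $\kappa=\eta/(\beta d)$ and $T=\min\{a,\lfloor G/(\beta dr)\rfloor\}\ge T_0$. Take the star with center $1$ and $d$ leaves. Give every leaf $\eta_j=\beta/\gamma$, where $\gamma=(3\pi/(2T+3))^2$. Then $A=\gamma I$, $\nu=1$, and $T$ is the integer associated with $\gamma$ in Theorem \ref{thm:fail}.

By a Schur complement, $H\succ\beta\LL$ is equivalent to $\kappa(1-\gamma)>1$. For large $T_0$, Assumption \ref{as:net} thus holds with $\lambda=1/\kappa$ and $\gamma\le\gamma_0$. Since $\beta dTr\le G$, safety and Theorem \ref{thm:fail} give $\phi(r,a)\le\phi(r,T)<54r/T$. This implies \eqref{law} if $T_0\ge54$.
\end{proof}

\section{}
The proof of Theorem \ref{thm:safe} evaluates the objective at the broadcast points. The function $h_i=\frac{\eta_i}2\nr\cdot^2-f_i$ is $(\eta_i-l_{f_i})$-strongly convex and has an $\eta_i$-Lipschitz gradient. For $k\ge1$, the proximal step gives
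\begin{equation}\label{q}
q_{i,k}:=\nabla h_i(x_{i,k-1})-\eta_ix_{i,k}-z_{i,k-1}-\beta w_{i,k-1}\in\partial g_i(x_{i,k}).
\end{equation}
Define the nonnegative numbers
\begin{align*}
\Pi_{i,k}&=h_i(\tx_{i,k})-h_i(x_{i,k-1})-\langle\nabla h_i(x_{i,k-1}),\tx_{i,k}-x_{i,k-1}\rangle,\\
D_{i,k}&=g_i(\tx_{i,k})-g_i(x_{i,k})-\langle q_{i,k},e_{i,k}\rangle .
\end{align*}
Also put $q_{i,0}=s_{i,0}-\nabla f_i(x_{i,0})$, $\Pi_{i,0}=\nr{s_{i,0}}^2/(2\eta_i)$, and $B_{i,t}=b_i\sum_{k=0}^{t-1}r_{i,k}^2$. We write $\Pi_k$, $D_k$, $B_t$ for the sums over $i$.

\begin{lemma}\label{lem:step}
For $z$ in the range of $\LL$, put
\[
V_k=\tfrac12\nr{x_k-x^*}_H^2+\tfrac1{2\beta}\nr{z_k-z}_{\LL^\dagger}^2,\qquad
\Gamma_k=F(\tx_k)-F(x^*)+\langle z,\tx_k\rangle .
\]
Then
\[
\Gamma_k\le V_{k-1}-V_k-\tfrac\beta2\nr{\tx_{k-1}}_\LL^2+\tfrac\beta2\nr{\tx_k-\tx_{k-1}}_\LL^2+\tfrac12\nr{e_k}_H^2-\Pi_k+D_k .
\]
\end{lemma}
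\begin{proof}
Convexity of $f$ at $x_{k-1}$ and of $g$ at $x_k$ gives
\[
F(\tx_k)-F(x^*)\le\langle\nabla f(x_{k-1})+q_k,\tx_k-x^*\rangle+\tfrac12\nr{\tx_k-x_{k-1}}_H^2-\Pi_k+D_k .
\]
By \eqref{q}, $\nabla f(x_{k-1})+q_k=H(x_{k-1}-x_k)-z_k+\beta\LL(\tx_k-\tx_{k-1})$. The last two terms are orthogonal to $x^*$. It remains to add the identities
\begin{align*}
2\langle H(x_{k-1}-x_k),\tx_k-x^*\rangle&=\nr{x_{k-1}-x^*}_H^2-\nr{x_k-x^*}_H^2+\nr{e_k}_H^2-\nr{\tx_k-x_{k-1}}_H^2,\\
2\langle z-z_k,\tx_k\rangle&=\tfrac1\beta\nr{z_{k-1}-z}_{\LL^\dagger}^2-\tfrac1\beta\nr{z_k-z}_{\LL^\dagger}^2-\beta\nr{\tx_k}_\LL^2,\\
2\beta\langle\LL(\tx_k-\tx_{k-1}),\tx_k\rangle&=\beta\nr{\tx_k}_\LL^2-\beta\nr{\tx_{k-1}}_\LL^2+\beta\nr{\tx_k-\tx_{k-1}}_\LL^2 .\qedhere
\end{align*}
\end{proof}

The next lemma uses Hardy's inequality \cite{hardy}: for nonnegative $t_1,t_2,\dots$, one has $\sum_a(\frac1a\sum_{l\le a}t_l)^2\le4\sum_at_a^2$.

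\begin{lemma}\label{lem:gap}
Under the conditions of Theorem \ref{thm:safe},
\[
\sum_{k=1}^t\nr{e_k}_H^2\le\frac{B_t}{400},\qquad
\sum_{k=1}^tD_k\le\frac14\sum_{k=1}^t\nr{e_k}_H^2+\frac1{64}\sum_{k=0}^t\Pi_k+0.1275\,B_t .
\]
\end{lemma}
\begin{proof}
We prove both bounds for one agent and drop its index. The first holds because $\phi^*(r,a)\le r/(20\sqrt\kappa)$.

At a broadcast time $D_k=0$. Let $k$ be a silent time, let $\tau<k$ be the last broadcast time, and put $c=1/40$. If $\nr{e_k}>cr_{k-1}/(k-\tau+\kappa)$, then the second entry of the maximum in \eqref{envelope} is the larger one. In that case $D_k\le2G\nr{e_k}\le br_{k-1}^2/50$. Such times contribute at most $B_t/50$.

At the other silent times we use $\tx_k=x_\tau$ and $q_\tau\in\partial g(x_\tau)$, which give $D_k\le\langle q_\tau-q_k,e_k\rangle$. For $\tau\ge1$, \eqref{q} yields
\[
q_\tau-q_k=[\nabla h(x_{\tau-1})-\nabla h(x_\tau)]+[\nabla h(x_\tau)-\nabla h(x_{k-1})]-\eta e_k+\beta\sum_{l=\tau}^{k-1}w_l+\beta(w_{k-1}-w_{\tau-1}).
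\]
For $\tau=0$, the first bracket is replaced by $s_0$, the sum starts at $l=1$, and $w_{-1}=0$. Set $r_{-1}=0$. In both cases the first bracket has norm at most $\sqrt{2\eta\Pi_\tau}$; for $\tau\ge1$ this holds because $h$ is convex with an $\eta$-Lipschitz gradient. The second bracket has norm at most $\eta\nr{e_{k-1}}$. Using \eqref{rfacts} and $\nr{e_{k-1}}\nr{e_k}-\nr{e_k}^2\le\frac14\nr{e_{k-1}}^2$, we get
\[
D_k\le\frac\eta4\nr{e_{k-1}}^2+\frac{c\,r_{k-1}}{k-\tau+\kappa}\Big(\sqrt{2\eta\Pi_\tau}+br_{\tau-1}+br_{k-1}+b\sum_{l=\tau}^{k-1}r_l\Big).
\]

Let $R_\tau^2$ be the sum of $br_{k-1}^2$ over the silent times $k\le t$ whose last broadcast time is $\tau$. Sum the last term of the display over these times. We use the Cauchy--Schwarz inequality, the bound $\sum_{a\ge1}(a+\kappa)^{-2}\le1/\kappa$, and Hardy's inequality for the inner sum. The result is at most
\[
cR_\tau\sqrt{2\Pi_\tau}+cR_\tau\sqrt b\,r_{\tau-1}+\tfrac c2R_\tau^2+2cR_\tau^2
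\le\tfrac1{64}\Pi_\tau+(32c^2+3c)R_\tau^2+\tfrac c2br_{\tau-1}^2 .
\]
Both $\sum_\tau R_\tau^2$ and $\sum_\tau br_{\tau-1}^2$ are at most $B_t$. Finally, $32c^2+3.5c+\frac1{50}=0.1275$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:safe}]
By Assumption \ref{as:step},
\[
\Pi_k\ge\tfrac12\nr{\tx_k-x_{k-1}}_{H-L_f}^2\ge\tfrac\beta2\nr{\tx_k-x_{k-1}}_\LL^2 .
\]
Since $\tx_k-\tx_{k-1}=(\tx_k-x_{k-1})-e_{k-1}$, Young's inequality bounds $\frac\beta2\nr{\tx_k-\tx_{k-1}}_\LL^2$ by $\frac{31}{30}\Pi_k+\frac{31}2\nr{e_{k-1}}_H^2$. The same quantity is at most $\beta(\nr{\tx_k}_\LL^2+\nr{\tx_{k-1}}_\LL^2)$. Averaging these bounds with weights $\frac{15}{16}$ and $\frac1{16}$ gives
\[
\tfrac\beta2\nr{\tx_k-\tx_{k-1}}_\LL^2\le\tfrac{31}{32}\Pi_k+15\nr{e_{k-1}}_H^2+\tfrac\beta{16}\big(\nr{\tx_k}_\LL^2+\nr{\tx_{k-1}}_\LL^2\big).
\]
Insert this in Lemma \ref{lem:step} and sum over $k\le t$. The terminal term satisfies $\frac\beta{16}\nr{\tx_t}_\LL^2\le V_t+\frac18\nr{e_t}_H^2$. With \eqref{rfacts} and $e_0=0$ we obtain
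\[
\sum_{k=1}^t\Gamma_k\le V_0-\tfrac3{16}B_t+\sum_{k=1}^t\Big(15.5\nr{e_k}_H^2-\tfrac1{32}\Pi_k+D_k\Big).
\]
Since $0.1275+15.75/400<\frac3{16}-\frac1{50}$, Lemma \ref{lem:gap} gives
\begin{equation}\label{master}
\sum_{k=1}^t\Gamma_k+\frac{B_t}{50}+\frac1{64}\sum_{k=1}^t\Pi_k\le V_0+\frac{\Pi_0}{64}.
\end{equation}

Take $z=\sqrt\LL y$ with $\nr y\le\rho$. The right side of \eqref{master} is then at most $C_\rho/2$. Jensen's inequality and maximization over $y$ yield
\[
F(\bar x_t)-F(x^*)+\rho\nr{\sqrt\LL\bar x_t}\le\frac{C_\rho}{2t}.
\]
Together with $F(\bar x_t)-F(x^*)\ge-\nr{y^*}\nr{\sqrt\LL\bar x_t}$, this proves \eqref{rate}.

Now take $z=\sqrt\LL y^*$, so that $\Gamma_k\ge0$. By \eqref{master} and Lemma \ref{lem:gap}, the sequences $\nr{\tx_k}_\LL^2$, $\Pi_k$, $\nr{e_k}_H^2$ and $D_k$ are summable. Lemma \ref{lem:step} then shows that $V_k$ converges for every primal-dual solution. In particular, $(x_k,z_k)$ is bounded. Moreover, $e_k$, $\LL\tx_k$ and $x_k-x_{k-1}$ tend to zero. By \eqref{q} and the closedness of $\partial g$, every cluster point $(x_\infty,z_\infty)$ satisfies $\LL x_\infty=0$ and $-z_\infty\in\partial F(x_\infty)$, with $z_\infty$ in the range of $\LL$. It is therefore a primal-dual solution. For this solution $V_k$ converges and has a subsequence tending to zero, so the whole sequence converges to it.
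\end{proof}

\end{document}
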